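\documentclass[10pt,fleqn]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{2-Dimensional Euclidean Preferences for Three Voters\\ and Seven Alternatives: A Proof by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A profile of strict preference orders is $2$-dimensional Euclidean if its voters and alternatives can be mapped to the plane so that each voter lists the alternatives by increasing distance.
  Bulteau and Chen showed that all profiles with at most three voters and at most seven alternatives have this property, by computing embeddings for more than twelve million profiles.
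  We prove their theorem without a computer.
  Two voters are placed far away, and the last one, two, or three alternatives of the remaining voter are reflected in the line through these two.
  A short combinatorial argument shows that this works for at least one choice of the remaining voter.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the spatial model of preferences~\cite{Coombs1964,BoLa2007}, voters and alternatives are points of~$\R^d$, and a voter likes an alternative the more, the closer it is.
The profiles that arise in this way are called \emph{$d$-Euclidean}.
Already for $d=2$, recognizing them is as hard as the existential theory of the reals~\cite{Peters2017}.
Small profiles, however, are always $2$-Euclidean.
Bogomolnaia and Laslier~\cite{BoLa2007} show this for two voters and for three alternatives.
They also give counterexamples with four voters and four alternatives, and with three voters and eight alternatives.

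Bulteau and Chen~\cite{BuCh2022} settle the remaining sizes: all profiles with three voters and at most seven alternatives are $2$-Euclidean.
Their proof runs a randomized heuristic on each of $12\,693\,241$ profiles, and they ask for a combinatorial way of finding the embeddings.
We know of no other proof.
The closest later work is by Dvo\v{r}\'ak et al.~\cite{DKPS2026}, who give reduction rules for recognizing $2$-Euclidean profiles.
These rules delete, for instance, an alternative that all voters rank last, and under an extra condition a short final block common to all voters.

We give a self-contained proof of the theorem of Bulteau and Chen that can be checked by hand.
As in their embedding for two voters, we put two voters so far away that each of them in effect reads one coordinate.
Reflecting an alternative in the line through these two voters changes nothing for them, but moves the alternative far from the third voter.
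This takes care of the last few alternatives of the third voter, and her other alternatives are put in order by a quadratic polynomial.
The construction can fail only if her top five alternatives are arranged in one of two ways.
Comparing these arrangements for the three voters leaves a single family of profiles, which we embed using the corners of a square.

Section~\ref{sec:defi} fixes the notation.
Section~\ref{sec:small} recalls the known easy cases and the two counterexamples.
Section~\ref{sec:main} contains the new proof, and Section~\ref{sec:conclude} lists some questions that it leaves open.

\section{Definitions and notations}\label{sec:defi}

A \emph{preference profile} consists of a set~$\aaa$ of $m$~alternatives, voters $v_1,\ldots,v_n$, and a strict linear order~$\succ_i$ on~$\aaa$ for each voter~$v_i$.
The orders need not be distinct.
If $a\succ_i b$, then $v_i$ prefers $a$ to~$b$, and we say that $a$ comes \emph{before}~$b$ \emph{in order~$i$}.
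If this holds in every order, then $a$ \emph{dominates}~$b$.
When we list an order, braces enclose alternatives whose relative order is not specified.

\begin{definition}
  A profile is \emph{$2$-Euclidean} if there is a map $E\colon \aaa\cup\{v_1,\ldots,v_n\}\to\R^2$ such that, for every~$i$, the distance $\|E(a)-E(v_i)\|$ strictly increases as $a$ runs through order~$i$.
\end{definition}

All inner products on~$\R^2$ give isometric planes, so we may measure distances with any of them.
For every inner product we have
$\|\vect w+R\vect u\|^2=R^2\|\vect u\|^2+2R\ip{\vect u}{\vect w}+\|\vect w\|^2$, which yields the following.

\begin{observation}\label{obs:far}
  If $\ip{\vect u}{\vect w}<\ip{\vect u}{\vect w'}$, then $-R\vect u$ is closer to~$\vect w$ than to~$\vect w'$ for all large~$R$.
\end{observation}

\paragraph{Pictures.}
Suppose that there are three voters.
In the \emph{picture} of~$v_i$, we view the alternatives as points, arranged from left to right by one of the other two orders and from bottom to top by the second.
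We read order~$i$ as time, so $a$ is \emph{earlier} than~$b$ if $a\succ_i b$.
A point of a set is \emph{extreme} if it is leftmost, rightmost, lowest, or highest in that set.
A set is \emph{rising} if its points get higher from left to right, and \emph{falling} if they get lower. A single point counts as rising.

A \emph{drawing} of $B\subseteq\aaa$ assigns coordinates $(x,y)$ to the points of~$B$ so that $x$ strictly increases from left to right and $y$ strictly increases from bottom to top.
Every drawing of~$B$ extends to a drawing of~$\aaa$.
Given a drawing, a function of $(x,y)$ \emph{sorts}~$B$ if its values on~$B$ strictly increase with time.

\begin{definition}
  In a given picture, a set~$B$ is \emph{parabolic} if, in some drawing, it is sorted by a function
  \[ f(x,y)=(\alpha x-\beta y)^2+\ell(x,y), \qquad\text{where $\ell$ is linear and } \alpha\beta\neq0 .\]
  It is \emph{positively parabolic} if this is possible with $\alpha\beta>0$.
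\end{definition}

The \emph{symmetries} of a picture are generated by exchanging the two axes and by the half-turn.
They preserve all the properties of sets defined above, and they can move any of the four sides of the picture to any other.
Since $f$ tends to~$+\infty$ along every horizontal or vertical ray, we also have the following.

\begin{observation}\label{obs:push}
  A (positively) parabolic set remains so if we add a point that is both latest and extreme.
\end{observation}

\section{Small 2-Euclidean preference profiles}\label{sec:small}

The results of this section are due to Bogomolnaia and Laslier~\cite{BoLa2007}; see also~\cite{BuCh2022,DKPS2026}.
We include them for completeness.

\begin{theorem}
  All profiles with at most two voters, and all profiles with at most three alternatives, are $2$-Euclidean.
\end{theorem}
\begin{proof}
  For two voters, use the two ranks of an alternative as its coordinates, put the voters at $(-R,0)$ and $(0,-R)$, and apply Observation~\ref{obs:far}.
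  Three alternatives can be put at the vertices of a triangle. The perpendicular bisectors then cut the plane into six sectors, one for each order.
\end{proof}

Two profiles show that this theorem and Theorem~\ref{thm:main} below cover all sizes for which an embedding always exists.

First, take three voters, an alternative~$c$, and for each non-empty set~$I$ of voters an alternative that exactly the voters in~$I$ prefer to~$c$.
Suppose that $E$ is an embedding with $E(c)=\vect 0$.
Choose $\lambda\ne0$ with $\sum_i\lambda_iE(v_i)=\vect 0$ and $\sum_i\lambda_i\ge0$.
Then $\sum_i\lambda_i(\|\vect w-E(v_i)\|^2-\|E(v_i)\|^2)\ge0$ for all~$\vect w$.
This fails at the alternative belonging to $I=\{v_i\mid\lambda_i>0\}$.

Second, take the four cyclic shifts of an order of four alternatives, and suppose that $E$ is an embedding.
Choose $\mu\neq0$ with $\sum_a\mu_a=0$ and $\sum_a\mu_aE(a)=\vect 0$.
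Then $\sum_a\mu_a\|E(a)-E(v_i)\|^2$ does not depend on~$i$.
But it is negative for a shift along which all partial sums of~$\mu$ are non-negative, and positive for a shift along which they are all non-positive.
Both shifts exist: start just after a smallest, respectively a largest, partial sum.

\section{Existence of 2-Euclidean embeddings by reflection}\label{sec:main}

This section is devoted to the following result of Bulteau and Chen~\cite[Theorem~3]{BuCh2022}.

\begin{theorem}\label{thm:main}
  If $n\le3$ and $m\le7$, then every profile with $n$~voters and $m$~alternatives is $2$-Euclidean.
\end{theorem}

By adding voters and alternatives, we may assume that $n=3$ and $m=7$.
Let $U_i$ be the set of the first five alternatives in order~$i$, and let $p_i$, $q_i$, $r_i$ be the fifth, sixth, and seventh alternative.
When working in the picture of a single voter, we omit the index.

\subsection{The construction}

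\begin{lemma}\label{lem:reflect}
  Fix a drawing of~$\aaa$ in the picture of~$v_i$, an inner product on~$\R^2$, an affine function~$\ell$, and a vector~$\vect k$ with two positive coordinates.
  If $\|\vect w\|^2+\ell(\vect w)$ sorts an initial segment of order~$i$, and $\ip{\vect k}{\vect w}$ sorts the remaining alternatives, then the profile is $2$-Euclidean.
\end{lemma}
\begin{proof}
  Say that $i=3$ and that $x$ and~$y$ follow orders $1$ and~$2$.
  After translating the drawing, we may assume that $\ell$ is constant.
  Write $\vect k=(k_1,k_2)$, and define $\vect u_1,\vect u_2$ by $\ip{\vect u_1}{(x,y)}=x/k_1$ and $\ip{\vect u_2}{(x,y)}=y/k_2$.
  For large~$R$, put $v_1$ at $-R\vect u_1$, put $v_2$ at $-R\vect u_2$, and put $v_3$ at the origin.
  By Observation~\ref{obs:far}, voters $v_1$ and~$v_2$ rank all alternatives correctly.

  Both of them lie on the line $\ip{\vect k}{\vect w}=-R$.
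  Reflect the alternatives outside the initial segment in this line.
  Their distances to $v_1$ and~$v_2$ do not change.
  Their new distances to~$v_3$ are their old distances to the mirror image $-2R\vect k/\|\vect k\|^2$ of~$v_3$.
  For large~$R$, these are in the correct order by Observation~\ref{obs:far}, and they exceed all distances from~$v_3$ to the initial segment.
\end{proof}

\begin{lemma}\label{lem:suff}
  The profile is $2$-Euclidean if one of the following holds in the picture of some voter.
  \begin{enumerate}
    \item[(a)] $U$ is positively parabolic.
    \item[(b)] $U\cup\{q\}$ is parabolic.
    \item[(c)] $U$ is parabolic, and another voter also ranks~$r$ last.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $h^2+\ell$ sort the set in question, where $h=\alpha x-\beta y$, and extend the drawing to~$\aaa$.
  For small $\delta>0$, the function $h^2+\delta(x^2+y^2)+\ell$ still sorts this set.
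  We apply Lemma~\ref{lem:reflect} with the inner product $\ip{\vect u}{\vect w}=h(\vect u)h(\vect w)+\delta\,\vect u\cdot\vect w$.

  In case~(a), move $r$ slightly so that $h(r)\ne h(q)$.
  As $\alpha\beta>0$, there is a positive vector~$\vect k$ for which $h(\vect k)$ has the sign of $h(r)-h(q)$.
  Then $\ip{\vect k}{\vect w}$ sorts $\{q,r\}$ for small~$\delta$.
  In case~(b), any positive~$\vect k$ will do.
  In case~(c), say that $r$ is rightmost.
  Take a positive~$\vect k$ so close to $(1,0)$ that $\ip{\vect k}{(1,0)}>0$, and move $r$ far to the right.
\end{proof}

To find parabolic sets, we start with a separation argument of a kind that is standard in measurement theory~\cite{Scott1964}.

\begin{lemma}\label{lem:linear}
  Consider three linear orders on a set~$K$ of at most four elements, none of which dominates another.
  Then there are $f_1,f_2,f_3\colon K\to\R$ with $f_1+f_2+f_3=0$ such that $f_i$ strictly increases along the $i$th order.
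\end{lemma}
\begin{proof}
  The sums of three such increasing functions form an open convex subset of~$\R^K$.
  If it misses~$0$, then some $\mu\neq0$ has a non-negative scalar product with each of these sums, and hence with each function that weakly increases along one of the orders.
  So $\mu$ has sum zero on~$K$, and a non-negative sum on every final segment of every order.
  Discard the elements where $\mu$ vanishes.
  Each order now starts with a negative element and ends with a positive one.
  If one sign occurs only once, then some element dominates another.
  Otherwise each order reads ${-}{-}{+}{+}$ or ${-}{+}{-}{+}$, so it puts the positive element first in at most one of the four mixed pairs.
  As there are only three orders, again some element dominates another.
\end{proof}

Choose one of the four sides of a picture.
A \emph{cut} of a set~$B$ at this side is a rising or falling set~$W$ that consists of the $|W|$ points of~$B$ nearest to the side and leaves at most four points.
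Among the remaining points, we call a point
\begin{itemize}
  \item[--] \emph{exposed} if it is first or last in the direction parallel to the side, and
  \item[--] \emph{blocked} if some later remaining point is nearer to the side.
\end{itemize}
For the left side, for example, the highest and the lowest point are exposed, and a point is blocked by any later point to its left.
The cut is \emph{good} if the points of $B\setminus W$ can be deleted one by one, each being exposed and not blocked among the points that remain at that moment.

The deletion can be completed as soon as at most one remaining point is blocked.
The latest point and the nearest point are never blocked.
Hence \emph{the deletion can be completed if two points remain, or if three remain and the latest of them is not the nearest.}
We use these facts without further mention.

\begin{lemma}\label{lem:cut}
  A set with a good cut~$W$ is parabolic. If $W$ is rising, then the set is positively parabolic.
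\end{lemma}
\begin{proof}
  By symmetry, let the cut be on the left, and let $K$ be the set of remaining points.
  Order $K$ from left to right, by reversed time, and by reversed order of deletion.
  No point dominates another in these three orders, since it would block the other at its deletion.
  So Lemma~\ref{lem:linear} gives functions $x,z,g$ on~$K$ with $x+g=z$, where $x$ increases from left to right, $z$ increases with time, and $g$ decreases along the deletion.
  Adding a constant to $g$ and~$z$, we make $g$ positive.
  Let $y=\sqrt g$ at the points that were deleted as highest, and $y=-\sqrt g$ at the others.
  Then $(x,y)$ is a drawing of~$K$ with $x+y^2=z$.

  Extend $y$ and~$z$ to~$W$ so that they increase with height and time, respectively, and let $f=(\varepsilon x-y)^2+x$ for a small $\varepsilon\ne0$.
  On~$K$, the function~$f$ tends to~$z$ as $\varepsilon\to0$.
  For a point of~$W$, the condition $f=z$ is the equation
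  \[ \varepsilon^2x^2+(1-2\varepsilon y)\,x+y^2-z=0 \]
  for its coordinate~$x$.
  One root tends to $z-y^2$. We choose the other, which is $x=-\varepsilon^{-2}+2y\,\varepsilon^{-1}+O(1)$.
  This puts $W$ to the left of~$K$, and makes it rising for $\varepsilon>0$ and falling for $\varepsilon<0$.
  For small~$\varepsilon$ of the appropriate sign, we thus obtain a drawing of $K\cup W$ that is sorted by~$f$.
\end{proof}

\subsection{When the construction fails for one voter}

From now on, \emph{we suppose that the profile is not $2$-Euclidean}.
By Lemmas~\ref{lem:suff} and~\ref{lem:cut}, the following holds in every picture:
$U$ is not positively parabolic and has no good rising cut, and $U\cup\{q\}$ is not parabolic and has no good cut.

Call a voter \emph{centered} if, in her picture, each of the four quadrants around~$p$ contains a point of~$U$.
There is only one other way in which $U$ can be arranged; see Figure~\ref{fig:shapes}.

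\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[scale=0.5]
    \draw[black!40] (0.2,0.2) rectangle (6,6);
    \draw[dotted] (3,0.2)--(3,6) (0.2,3)--(6,3);
    \foreach \x/\y in {1/2,2/5,3/3,4/1,5/4} \fill (\x,\y) circle (4pt);
    \node[above right] at (3,3) {$p$};
    \begin{scope}[xshift=9cm]
      \draw[black!40] (0.2,0.2) rectangle (6,6);
      \foreach \x/\y/\n in {1/5/a,2/2/b,3/3/c,4/4/p,5/1/d}
        {\fill (\x,\y) circle (4pt); \node[right] at (\x,\y) {$\n$};}
    \end{scope}
  \end{tikzpicture}
  \caption{The set~$U$ for a centered voter (left) and in Lemma~\ref{lem:five} (right). On the right, the heights of $a$, $c$, and~$p$ may be permuted, provided that $p$ is not highest.}
  \label{fig:shapes}
\end{figure}

\begin{lemma}\label{lem:five}
  If a voter is not centered, then after a symmetry of her picture, $U$ reads
  \begin{equation}\label{eq:shape}
    a,b,c,p,d \ \text{ from left to right} \qquad\text{and}\qquad d,b,\{a,c,p\} \ \text{ from bottom to top},
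  \end{equation}
  where $p$ is not highest, and $b$ is later than both $a$ and~$c$.
\end{lemma}
\begin{proof}
  Any four points are positively parabolic: up to a half-turn, the latest is not among the two leftmost, and then the leftmost point is a good cut.
  By Observation~\ref{obs:push}, $p$ is therefore not extreme in~$U$.

  Suppose that $p$ is third in both directions.
  As the voter is not centered, the two points to its left are the two highest or the two lowest.
  Then the leftmost point is a good cut, since we can delete the second point from the left and then~$p$.
  This is impossible, so $p$ is second or fourth in some direction.
  After a symmetry, $U$ reads $a,b,c,p,d$ from left to right.

  The cut $\{a,b\}$ on the left is good, so it is not rising, and $a$ is above~$b$.
  The cut $\{a\}$ on the left is not good, and only $c$ and~$d$ can be blocked.
  So the deletion gets stuck with $c$ and~$d$ both exposed, and with $c$ blocked by~$b$.
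  Hence $b$ is later than~$c$, and lies between $c$ and~$d$ in height.

  We may assume that $d$ is below~$b$.
  Indeed, otherwise $c$ is lowest.
  The set $\{c,p,d\}$ is not rising, as it would be a good cut on the right, so $p$ is above~$d$.
  Thus $U$ reads $c,b,d,p,a$ from bottom to top.
  After exchanging the axes, $p$ is again fourth from the left, and now the rightmost point is lowest.
  We rename the points, and the previous paragraph applies to the new names.

  So $d$ is lowest, and $a$ and~$c$ are above~$b$.
  If $p$ were below~$b$, then the cut $\{d\}$ on the right would be good: delete~$p$, and note that $c$ is not the latest of $a,b,c$.
  This proves~\eqref{eq:shape}.
  Finally, take the cut $\{d\}$ at the bottom and delete~$p$.
  As this cut is not good, $b$ is the latest of $a,b,c$.
\end{proof}

\begin{lemma}\label{lem:six}
  Let $\{i,j,k\}=\{1,2,3\}$. If $v_i$ is not centered, then $q_i\in U_j\cap U_k$, and $r_j$ and~$r_k$ are distinct members of $U_i\setminus\{p_i\}$.
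\end{lemma}
\begin{proof}
  Arrange the picture as in Lemma~\ref{lem:five}.
  The falling cut $\{p,d\}$ on the right of~$U$ is good, because $c$ is earlier than~$b$.
  So $U$ is parabolic, and by Observation~\ref{obs:push}, $q$ is not extreme in $U\cup\{q\}$.
  Each of the following positions of~$q$ would give a good falling cut of $U\cup\{q\}$.
  \begin{center}
    \begin{tabular}{lll}
      position of $q$ & cut & why it is good\\ \hline
      left of $b$ & $\{p,d\}$, right & only $a$ can be blocked\\
      right of $b$, below $b$ & $\{b,q,d\}$, bottom & delete $p$\\
      right of $p$, below $p$ & $\{p,q,d\}$, right & $c$ is not the latest of $a,b,c$\\
      right of $p$, above $p$ & $\{b,d\}$, bottom & delete $q$, then $p$\\
      left of $p$, above $p$, and above $a$ or $c$ & $\{b,d\}$, bottom & delete $p$; then $q$ is not the lowest
    \end{tabular}
  \end{center}
  Hence $q$ is to the right of~$b$, to the left of~$p$, and above~$b$. Moreover, it is below~$p$ or below both $a$ and~$c$.
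  As $p$ is not highest, $q$ has at least two points of~$U$ on each of its four sides.
  This property is invariant under the symmetries, and it gives $q_i\in U_j\cap U_k$.

  In particular, $r_j$ and~$r_k$ differ from~$q_i$. They differ from~$r_i$ by Lemma~\ref{lem:suff}(c).
  So they lie in~$U_i$, and in~\eqref{eq:shape} they are the rightmost and the highest point, or the leftmost and the lowest point.
  Either way, they are distinct and differ from~$p$.
\end{proof}

\subsection{Comparing the three voters}

We restate the two arrangements in terms of the orders.
\begin{itemize}
  \item[(C)] If $v_i$ is centered, then $p_i$ is third within~$U_i$ in both other orders.
  Some member of~$U_i$ comes after~$p_i$ in both of them, and some member~$t$ dominates~$p_i$.
  Since $p_i$ has at least two alternatives after it in every order, $p_i$ and~$t$ lie in $U_1\cap U_2\cap U_3$.
  \item[(N)] If $v_i$ is not centered, then $U_i$ does not contain both an alternative that dominates~$p_i$ and one that comes after~$p_i$ in the two other orders.
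  Let $b_i$ be the point~$b$ of Lemma~\ref{lem:five}, so $b_i\neq p_i$.
  Within~$U_i$, it is either fourth in both other orders or second in both.
  In the latter case we call $v_i$ \emph{upright}.
  Then \eqref{eq:shape} lists the two other orders themselves, not their reverses, and no member of $U_i\setminus\{p_i\}$ dominates~$b_i$ or is dominated by it.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Up to renaming the voters, one of the following five cases occurs. We derive a contradiction in each.

  \smallskip\noindent
  \emph{Case 1: No voter is centered.}
  By Lemma~\ref{lem:six}, the three pairs $\{q_i,r_i\}$ are disjoint.
  If $t$ is the seventh alternative, then $U_i=\{t,q_j,r_j,q_k,r_k\}$ whenever $\{i,j,k\}=\{1,2,3\}$.
  The fourth members of~$U_i$ in orders $j$ and~$k$ are $q_j\ne q_k$, and only $t$ can be second in both.
  So every voter is upright, and $b_1=b_2=b_3=t$.
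  Say that $U_1$ reads $a,b,c,p,d$ in order~$2$.
  Then $\{a,c\}=\{q_3,r_3\}$, so both $q_3$ and~$r_3$ come before~$t$ in order~$1$.
  But they belong to~$U_2$, within which $t=b_2$ is second in order~$1$.

  \smallskip\noindent
  \emph{Case 2: Only $v_3$ is centered.}
  Let $t$ dominate~$p_3$.
  By (C) and Lemma~\ref{lem:six}, the three distinct alternatives $t,p_3,r_3$ lie in $U_1\cap U_2$, and $U_1=\{t,p_3,r_3,q_2,r_2\}$.
  By the same lemma, and since $t\succ_1p_3$, the alternative~$p_1$ is $p_3$ or~$q_2$.
  If $p_1=q_2$, then $p_1$ is fourth within~$U_1$ in order~$2$, so $v_1$ is upright and $b_1\in\{t,p_3\}$.
  This contradicts~(N), as $t$ dominates~$p_3$.
  Hence $p_1=p_3$, and likewise $p_2=p_3$.
  By~(C), some alternative comes after~$p_3$ in orders $1$ and~$2$, and so lies in neither $U_1$ nor~$U_2$.
  But $U_1$ contains both $q_2$ and~$r_2$.

  \smallskip\noindent
  \emph{Case 3: Exactly $v_1$ and $v_2$ are centered, and $p_1\ne p_2$.}
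  Say that $p_1\succ_3p_2$, and let $t$ dominate~$p_2$.
  As $p_2\in U_1$, we have $t\ne p_1$.
  By (C) and Lemma~\ref{lem:six}, $U_3=\{t,p_1,p_2,r_1,r_2\}$ and $p_3=p_2$.
  Two members of~$U_2$ come after~$p_2$ in order~$3$, so $U_2=\{t,p_1,p_2,q_3,r_3\}$.
  Thus $r_1$ comes after $p_2=p_3$ in order~$2$, as well as in order~$1$.
  Since $t$ dominates~$p_3$, this contradicts~(N).

  \smallskip\noindent
  \emph{Case 4: All voters are centered, and $p_1,p_2,p_3$ are distinct.}
  By~(C), these three alternatives lie in every~$U_i$. Say that $p_1\succ_3p_2\succ_3p_3$.
  Within~$U_1$, the alternative~$p_1$ is third in order~$3$, so $p_3$ is last, and hence $U_1=U_3$.
  By~(C), both $p_1$ and~$p_3$ are then third within this set in order~$2$, which is impossible.

  \smallskip\noindent
  \emph{Case 5: Voters $v_1$ and $v_2$ are centered, and $p_1=p_2$.}
  Call this alternative~$s$.
  The quadrants around~$s$ in the two pictures show that the other six alternatives are $a_1,a_2,a_{12},a_{13},a_{23},a_{123}$, where $a_I$ comes before~$s$ in exactly the orders listed in~$I$.
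  So order~$3$ reads
  \[ \{a_{123},a_{13},a_{23}\},\ s,\ \{a_{12},a_1,a_2\}. \]
  Suppose that $p_3=a_1$.
  Within~$U_3$, the alternative~$s$ is then fourth in order~$1$ and third in order~$2$.
  So $v_3$ is not centered, and she is upright.
  But then $b_3$ dominates~$s$, contrary to~(N).
  In the same way $p_3\ne a_2$, and so $p_3=a_{12}$.

  In the picture of~$v_3$, with $x$ and~$y$ following orders $1$ and~$2$, put
  \[ a_{123},a_{12}\text{ at }(-1,-1),\qquad a_{13},a_1\text{ at }(-1,1),\qquad a_{23},a_2\text{ at }(1,-1),\qquad s\text{ at }(1,1). \]
  An arbitrarily small displacement turns this into a drawing.
  The first four alternatives of~$v_3$ lie near four different corners of the square.
  On these corners, $x^2+y^2$ is constant and the functions $1,x,y,xy$ are linearly independent.
  So these four alternatives are sorted by $x^2+y^2$ plus a linear combination of $1,x,y,xy$, whose coefficients can be taken to tend to zero with the displacement.
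  The quadratic part of this polynomial defines an inner product close to the standard one.
  For $\vect k=(2,1)$, the values of $\ip{\vect k}{\vect w}$ at $a_{12},a_1,a_2$ are close to $-3,-1,1$, and for $\vect k=(1,2)$ they are close to $-3,1,-1$.
  One of these choices sorts the last three alternatives of~$v_3$.
  By Lemma~\ref{lem:reflect}, the profile is $2$-Euclidean after all.
\end{proof}

\section{Conclusion}\label{sec:conclude}

The proof shows that a single kind of embedding suffices for three voters and seven alternatives: two distant voters, with at most three alternatives reflected in the line through them.
We have not estimated the small and large parameters, and one may ask how small an integer grid can hold embeddings of all these profiles.
Two questions of Bulteau and Chen~\cite{BuCh2022} are not answered here.
One is to characterize the $2$-Euclidean profiles with three voters.
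The other is to find the largest number of alternatives for which all profiles with four voters are $3$-Euclidean.
For the latter, reflection in the plane through three distant voters may be a useful starting point.

\end{document}
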